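# Tight bounds on the gain from non-uniform convergence in a Schaffer collateral model with large expansion ratio

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Information theory allows the wiring of a neural pathway to be judged by what the pathway delivers. The Schaffer collaterals, which run from CA3 to CA1 in the hippocampus, suit this approach because their proposed task is definite. They relay a memory that CA3 has retrieved imperfectly and, being modifiable, they can restore some of what CA3 has lost.

Treves (1995) expressed this idea as a threshold-linear model and evaluated it by the replica method. Schultz, Panzeri, Rolls and Treves (1998) used the model to study the *convergence*, the number of CA3 inputs to a CA1 cell (see also Schultz and Rolls, 1999). They found numerically that spreading the convergence about a fixed mean raises the information transmitted. They attributed the rise to the network rather than to single cells, found it small, and left open the importance of a limit on the number of synapses per cell.

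Uneven connectivity is also known to help recurrent Hopfield networks, from simulations and replica calculations (Torres et al., 2004; Kim et al., 2017). For feedforward layers, Barbier et al. (2019) proved the replica formula when each cell sees one random projection of the pattern, and Luneau et al. (2020) extended it to very sparse patterns. In the Schaffer collateral model each cell mixes two projections, one of the stored pattern and one of a noisy cue shared by all cells. We know of no earlier result that determines how much the distribution of convergence can gain in this setting.

Here we determine that gain, up to constant factors, when the expansion ratio $r$ (the number of CA1 cells per CA3 cell) is large. We take Gaussian weights and finitely many CA3 firing levels. Like Schultz et al., we measure information with the quenched weights known. Our upper bound holds for every distribution of convergence. A matching lower bound holds for partly faded memories whenever no cell has less than a fifth of the mean convergence. The bounds have three consequences as $r\to\infty$.

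- With uniform convergence, a Hebbian trace improves substantially on the cue for $\ln r+O(1)$ forgetting times. Redistributing the same synapses extends this to $3\ln r+O(1)$, and no distribution does better. The 3 becomes 2 if the Hebbian term is normalised cell by cell.
- A ceiling on convergence has a cost that can be given explicitly.
- There is a two-tier network that recovers the whole entropy of the pattern, although neither tier alone adds anything to the cue, and neither does the uniform network.

## 2 A model with arbitrary convergence

There are $N$ CA3 cells and $M=rN$ CA1 cells, with $r\ge1$. We write $[x]^+=\max(x,0)$. The noises $\delta_i,\epsilon^S_j,\epsilon^R_j$ are centred Gaussians with positive variances $\sigma_\delta^2,\sigma_S^2,\sigma^2$. All the underlying random variables are independent.

- The stored CA3 rates $\eta_i$ have a common non-constant distribution on a finite subset of $[0,\infty)$.
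- The cue retrieved in CA3 is $V_i=[\eta_i+\delta_i]^+$.
- CA1 cell $j$ has convergence $C_j=k_jC$, meaning that $c_{ij}\in\{0,1\}$ has mean $C_j/N$. The $k_j$ are taken from the support of a *profile* $\mu$, and their empirical distribution tends to $\mu$. A profile is a probability distribution of mean 1 with compact support in $(0,\infty)$. All profiles thus use the same number of cells and synapses.
- During storage the CA1 rates are
$$\xi_j=\Big[\xi_0+\sum_i c_{ij}J^S_{ij}\eta_i+\epsilon^S_j\Big]^+,\qquad \xi_0<0 .$$
- During retrieval they are $U_j=[W_j]^+$, where
$$W_j=U_0+\sum_i c_{ij}J^R_{ij}V_i+\epsilon^R_j ,$$
$$J^R_{ij}=\tilde J_{ij}+h_j\sqrt{\gamma/C}\,(\xi_j-\xi_0)(\eta_i-\langle\eta\rangle),\qquad \tilde J=\cos\theta\,J^S+\sin\theta\,J^N .$$
The entries of $J^S$ and $J^N$ are centred Gaussians of variance $1/C$, and $0\le\theta\le\pi/2$.

We call $\Gamma=C\gamma$ the *strength* of the trace. In the forgetting model of Treves (1995), a pattern followed by $\lambda$ others has age $\tau=\lambda\gamma_0$, and
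$$\cos^2\theta=e^{-\tau},\qquad \Gamma=C\gamma_0e^{-\tau}. \tag{1}$$

The factor $h_j$ gives the Hebbian term mean square $\gamma/C$. Let $m(k)$ be the limiting value of $E(\xi_j-\xi_0)^2$ when $k_j=k$. It lies between two constant multiples of $1+k$. When convergence varies, the normalisation can be imposed in two ways, which we label by an exponent $p$.

1. *Common normalisation* ($p=3$): $h_j^{-2}=\mathrm{Var}(\eta)\int m\,d\mu$. This gives a single constant $h$, as in the formulae of Schultz et al.
2. *Cellwise normalisation* ($p=2$): $h_j^{-2}=\mathrm{Var}(\eta)\,m(k_j)$.

In both cases $h_j^2$ is within constant factors of $(1+k_j)^{p-3}$.

## 3 Technical comments

Let $\mathcal Q=(c,J^S,J^N)$ be the quenched variables, and let $I_{\rm cue}=I(\eta_1;V_1)$. We study the *completion*
$$\Delta=\frac1N I(\eta;U\mid\mathcal Q)-I_{\rm cue}.$$
The first term is the information per CA3 cell considered by Schultz et al. Without plasticity $\Delta\le0$ however many CA1 cells there are, an instance of the information-limiting effect of shared input noise (Moreno-Bote et al., 2014). In all cases $\Delta\le\Delta_{\max}=H(\eta_1\mid V_1)$, and $\Delta_{\max}>0$.

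We first let $N\to\infty$, with $C\to\infty$, $C/N\to0$, and $r,\Gamma,\theta,\mu$ fixed. Upper bounds on $\Delta$ refer to the limit superior, lower bounds to the limit inferior, and $o(1)$ to this limit.

The letter $A$ denotes positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The letter $\omega$ denotes non-negative functions that vanish at infinity. Both $A$ and $\omega$ depend only on the distribution of $\eta$, the noise variances, $\xi_0$ and $U_0$. The profile and the strength may therefore vary with $r$.

The Hebbian input to cell $j$ is
$$G_j=\sqrt\Gamma\,h_j(\xi_j-\xi_0)\,\frac1C\sum_i c_{ij}(\eta_i-\langle\eta\rangle)V_i .$$
The last factor tends to $k_j\mathrm{Cov}(\eta_1,V_1)$ in $L^4$. The covariance is positive because $E[V_1\mid\eta_1]$ is strictly increasing. Hence, uniformly in $j$,
$$E(G_j-\bar G_j)^2\to0,\qquad \bar G_j=g_j(\xi_j-\xi_0),\qquad g_j=\sqrt\Gamma\,h_jk_j\,\mathrm{Cov}(\eta_1,V_1). \tag{2}$$
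Put $b(k)=k^2(1+k)^{p-2}$. For large $N$,
$$E\bar G_j^2\le A\,\Gamma b(k_j),\qquad\text{and}\qquad g_j^2k_j\asymp\Gamma b(k_j)\ \text{ if }k_j\ge\tfrac15 . \tag{3}$$

The idea behind the bounds is as follows. The CA1 population can estimate each $V_i$ with mean square error of order $1/r$. When this estimate is subtracted, a cell of relative convergence $k$ is left with noise of variance about $1+k/r$, against a trace of power $\Gamma b(k)$. This suggests the definitions
$$s(k)=\frac{\Gamma\,b(k)}{1+k/r},\qquad \mathcal S=r\int\ln\big(1+s(k)\big)\,\mu(dk). \tag{4}$$
The proofs that $\mathcal S$ controls $\Delta$ do not use the replica trick, and are given in Appendices A and B.

## 4 How much can CA1 add to the cue?

**Theorem 1.**

*(a) For every profile and all $\Gamma$ and $\theta$,*
$$\Delta\le A\,\mathcal S+\omega(r).$$

*(b) For each $\kappa>0$ there are $a_\kappa>0$ and $r_\kappa$, independent of $\mu,\Gamma,\theta$, with the following property. If $r\ge r_\kappa$, $\Gamma\le1$, $\cos^2\theta\le\frac12$, and $k\ge\frac15$ on the support of $\mu$, then*
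$$\Delta\ge\min\big\{\Delta_{\max}-\kappa,\ a_\kappa\min(\mathcal S,\sqrt{\mathcal S})\big\}-\omega(r).$$

Under the conditions of (b), therefore, $\Delta\asymp\min(1,\mathcal S)$ up to an error that vanishes as $r\to\infty$. In that limit $\Delta\to0$ if and only if $\mathcal S\to0$, and $\Delta\to\Delta_{\max}$ if $\mathcal S\to\infty$.

The floor $\frac15$ admits every profile examined by Schultz et al. Those profiles, including the uniform one, also have $k\le2$, so all have $\mathcal S\asymp\Gamma r$. This is consistent with the small differences found between them. Large gains need a much wider spread.

## 5 Optimal convergence

Suppose dendritic length imposes a ceiling $k\le K$, where $1\le K\le\infty$. The case $K=1$ is uniform convergence. Define
$$\Lambda=\min\Big\{(\Gamma r^p)^{1/(p-1)},\ \frac{\Gamma rK^{p-1}}{1+K/r}\Big\},$$
omitting the second term if $K=\infty$.

**Theorem 2.** *Every profile with $k\le K$ has $\mathcal S\le3\Lambda$. If $\Gamma\le1$, some profile supported on $\{\frac12,k_*\}$, with $1\le k_*\le K$, has $\mathcal S\ge\frac18\min(\Lambda,\sqrt\Lambda)$. Hence, for $\Gamma\le1$ and $\cos^2\theta\le\frac12$, the greatest completion is $\asymp\min(1,\Lambda)$, up to an error $\omega(r)$.*

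*Proof.* For all $k>0$ we have $s(k)\le2\Gamma rk^{p-1}$. Since $\ln(1+x^q)\le qx$ for $q\ge1$,
$$\ln(1+s(k))\le(p-1)(2\Gamma r)^{1/(p-1)}\,k .$$
Also $s(k)/k$ is increasing, so $\ln(1+s(k))\le k\,s(K)/K$. Integrating these two bounds against a profile of mean 1 gives $\mathcal S\le3\Lambda$.

For the construction put
$$k_1=\max\{\Gamma^{-1/p},(\Gamma r)^{-1/(p-1)}\},\qquad k_*=\min(K,k_1).$$
Then $s(k_1)\ge\frac12\min(\Gamma k_1^p,\Gamma rk_1^{p-1})\ge\frac12$, and
$$r/k_1=\min\{(\Gamma r^p)^{1/p},(\Gamma r^p)^{1/(p-1)}\}\ge\min(\Lambda,\sqrt\Lambda).$$
Give a fraction $1/(2k_*-1)$ of the cells $k=k_*$, and the rest $k=\frac12$. The mean is 1, and
$$\mathcal S\ge \frac{r}{4k_*}\min(1,s(k_*)).$$
This is at least $r/(8k_1)$ if $k_*=k_1$, and at least $\frac14\min(r/k_1,\Lambda)$ otherwise. The last assertion follows from Theorem 1. ∎

Fix $0<\alpha<1$. Under the forgetting model (1), define the *lifetime* of a profile as the supremum of the ages $\tau$ at which $\Delta\ge\alpha\Delta_{\max}$.

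**Corollary 3.** *Let $r\to\infty$ with $C\gamma_0$ fixed. Uniformly in $K$, the greatest lifetime among profiles with $k\le K$ is*
$$\ln r+(p-1)\ln\min(K,r)+O(1).$$
*If $\gamma_0$ may also be chosen, the greatest $\lambda$ at which $\Delta\ge\alpha\Delta_{\max}$ is of order $Cr\min(K,r)^{p-1}$.*

*Proof.* Let $u=\Gamma r\min(K,r)^{p-1}$. Checking the cases $K\le r$ and $K\ge r$ gives
$$\tfrac12\min(u,\sqrt u)\le\Lambda\le\max(u,\sqrt u).$$
By Theorems 1 and 2, for large $r$ no profile reaches $\alpha\Delta_{\max}$ when $u$ is below a small constant. Some profile does reach it when $u$ equals a large constant, at which point $\Gamma\le1$ and $\cos^2\theta\le\frac12$. Solving (1) for $\tau$ gives the first claim. For the second, $\Gamma$ has maximum $C/(e\lambda)$ over $\gamma_0$, attained where $\cos^2\theta=1/e$. ∎

Unrestricted convergence thus multiplies the lifetime asymptotically by exactly $p$. The next example shows that the gain can be entirely collective.

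**Corollary 4.** *Let $\Gamma=r^{-p+1/12}$ and $\cos^2\theta\le\frac12$. Give a fraction $1/(16r-1)$ of the cells $k=8r$, and the rest $k=\frac12$. As $r\to\infty$, the information per CA3 cell*

1. *tends to the full entropy $H(\eta_1)$ when both tiers are observed;*
2. *is at most $I_{\rm cue}+\omega(r)$ when either tier is observed alone;*
3. *tends to $I_{\rm cue}$ if convergence is made uniform.*

*Proof.* There are between $N/16$ and $N/15$ large cells, each with $s\ge r^{1/12}$. So $\mathcal S\to\infty$, which gives claim 1. For the uniform profile $\mathcal S\le2\Gamma r\to0$, which gives claim 3.

For claim 2 use Proposition 5 of Appendix A. For the small cells take $R=r$, so that $\mathcal S_R\le A\Gamma r\to0$. For the large cells take $R=r^{5/6}$, so that $\mathcal S_R\le Ar^{-1/12}$ and $rR^{-5/4}=r^{-1/24}$. ∎

Since $I_{\rm cue}\le\mathrm{Var}(\eta)/2\sigma_\delta^2$, the ratio of the two-tier information to the uniform information can be made arbitrarily large.

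## 6 Discussion and summary

Schultz et al. described the benefit of spread as a network effect. Corollary 4 exhibits a mechanism for such an effect. Highly convergent cells collect a strong trace, but also a great deal of noise from the cue. The numerous small cells carry almost no trace, but they measure the cue accurately enough for that noise to be removed. The accuracy they can reach limits the benefit, so convergence beyond about $rC$ adds only a bounded amount to the lifetime.

Two qualifications apply. First, the results concern large $r$, and we have not optimised constants. They show how far the model can be pushed, and do not revise the numerical findings at $r=2$.

Second, conditioning on $\mathcal Q$ supposes a reader who knows what the weights would be without the trace. A reader who knows only the connections and their present weights $J^R$ is more limited. Grant that reader $V$ and $J^S$ as well. Under cellwise normalisation, each of the $rCN$ synapses is then a Gaussian channel with signal power $\gamma/C$ and noise variance $\sin^2\theta/C$. Its completion is therefore at most $\Gamma r/(2\sin^2\theta)$ for every profile. So for $p=2$ the extension of lifetime depends on the knowledge that the usual information measure assumes, which should be remembered when that measure is used to compare wiring schemes.

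In summary, at large expansion ratio, and under the conditions of Theorem 1, the single quantity (4) governs how much CA1 adds to the cue. Uniform convergence needs a trace of strength of order $r^{-1}$. Two tiers need only order $r^{-p}$, and no profile can manage with less.

## Appendix A. The upper bound

Throughout this appendix, informations are conditional on $\mathcal Q$. We allow only a subset of CA1 to be observed, and let $\nu\le r\mu$ be the limit of $N^{-1}\sum_j\delta_{k_j}$ over that subset.

**Proposition 5.** *Suppose $1\le R\le r$ and $\int\min(k,8R)\,d\nu\le R$. Then the observed cells have*
$$\Delta\le A\big(\mathcal S_R+rR^{-5/4}\big)+\omega(R),\qquad \mathcal S_R=\int\ln\Big(1+\frac{\Gamma b(k)}{1+k/R}\Big)d\nu .$$

Theorem 1(a) is the case $\nu=r\mu$, $R=r$. The proof uses one published result and one lemma.

**Singular values.** Let $X$ be an $m\times n$ matrix of independent centred entries of variance $1/N$ that satisfy Lindeberg's condition, with $m/N$ and $n/N$ convergent. Let $D$ be a bounded diagonal matrix whose entries have a limiting distribution. The singular values of $DX$ then have the same limiting distribution as for Gaussian $X$ (Bai and Silverstein, 2010, Chapters 3 and 4). By Gordon's inequalities for the Gaussian case (Gordon, 1985; Davidson and Szarek, 2001), the following hold with probability tending to one.

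- All but $o(N)$ singular values are at most $\|D\|_{\rm HS}/\sqrt N+\|D\|\sqrt{n/N}+o(1)$.
- If $D=I$ and $m\le n$, all but $o(N)$ of the $m$ singular values are at least $\sqrt{n/N}-\sqrt{m/N}-o(1)$.

The entries $c_{ij}\tilde J_{ij}/\sqrt{k_j}$ satisfy Lindeberg's condition because $C\to\infty$.

**Lemma 6.** *Let $\epsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $(X,X',Y)$, and write $\mathcal I(X|Y)=I(X;X+\epsilon\mid Y)$. With $d=E|X-X'|^2/2\sigma^2$,*
$$\big|\sqrt{\mathcal I(X|Y)}-\sqrt{\mathcal I(X'|Y)}\big|\le\sqrt d .$$

*Proof.* Split $\epsilon$ into independent parts $\epsilon_1,\epsilon_2$ of variances $t\sigma^2$ and $(1-t)\sigma^2$. Then $X+\epsilon$ is the sum of the outputs $X'+\epsilon_1$ and $X-X'+\epsilon_2$ of two parallel channels. Information in a Gaussian channel is concave in the signal-to-noise ratio (Guo et al., 2005), so
$$\mathcal I(X|Y)\le\mathcal I(X'|Y)/t+d/(1-t).$$
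Minimise over $t$, and then exchange $X$ and $X'$. ∎

*Proof of Proposition 5.*

**Step 1: reveal all but a small part of the cue.** Put $w=\sigma^2/32R$. We may assume $w\le\sigma_\delta^2/2$, since bounded $R$ can be absorbed in $\omega$. Write $\delta_i=\delta_i'+\sqrt w\,Z_i$ with $\delta_i'$ and $Z_i$ independent Gaussians, $Z_i$ standard. Let $\tilde V_i=[\eta_i+\delta_i']^+$ and $T=\{i:\tilde V_i>0\}$. Then $|T|/N$ tends to a limit of at least $\frac12$, and
$$V_i=\tilde V_i+\sqrt w\,Z_i1_{i\in T}+\rho_i,\qquad |\rho_i|\le\sqrt w|Z_i|\,1\{|\eta_i+\delta_i'|\le\sqrt w|Z_i|\}.$$
Since $\delta_i'$ has bounded density, $E\rho_i^2\le Aw^{3/2}$. The information $I(\eta_1;\tilde V_1)$ is continuous in the noise variance, so
$$I(\eta;U)\le N\big(I_{\rm cue}+\omega(R)\big)+I(\eta;W\mid\tilde V). \tag{5}$$

**Step 2: make the hidden part Gaussian.** Let $B_{ji}=c_{ij}\tilde J_{ij}$, and let $B_T$ consist of the columns in $T$. Put
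$$X=B(V-\tilde V)+G,\qquad X'=\sqrt w\,B_TZ_T+\bar G,\qquad W'=X'+\epsilon^R .$$
Then $I(\eta;W|\tilde V)=\mathcal I(X|\tilde V)-\mathcal I(X|\tilde V,\eta)$, and the same identity holds for $W'$ and $X'$.

We have $X-X'=B\rho+G-\bar G$, with $\rho$ independent of $B$. By (2), $d\le ANrR^{-3/2}$. By (3), $EX_j'^2\le A(k_j/R+\Gamma b(k_j))$. The Gaussian capacity bound therefore gives, under either conditioning,
$$\mathcal I(X'|\cdot)\le A\sum_j\ln\big(1+k_j/R+\Gamma b(k_j)\big)\le AN(r/R+\mathcal S_R).$$
Applying Lemma 6 under both conditionings,
$$I(\eta;W|\tilde V)\le I(\eta;W'|\tilde V)+AN\big(\mathcal S_R+rR^{-5/4}\big). \tag{6}$$

**Step 3: bound the noise covariance.** Given $\tilde V$ and $\mathcal Q$, the vector $W'$ is $\bar G$ plus independent Gaussian noise of covariance $\Sigma=\sigma^2I+wB_TB_T^\top$.

Split the rows of $B_T$ into $B_1$, where $k_j>8R$, and $B_2$, where $k_j\le8R$. Pass to a subsequence on which the empirical measures of both groups converge. By hypothesis the first group has at most $N/8+o(N)$ rows, and the second has $\sum k_j\le RN+o(N)$. Note that $\sqrt{1/2}-\sqrt{1/8}>\frac13$ and $\sqrt R+\sqrt{8R}<4\sqrt R$.

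The singular value bounds thus give a subspace $F$, determined by $B_T$ and of expected codimension $o(N)$, such that every $f=(f_1,f_2)\in F$ satisfies
$$|B_1^\top f_1|^2\ge\frac19\sum_{k_j>8R}k_jf_j^2,\qquad |B_2^\top f_2|^2\le16R|f|^2 .$$
Since $|x+y|^2\ge\frac12|x|^2-|y|^2$, it follows that on $F$
$$f^\top\Sigma f\ge\frac{\sigma^2}2|f|^2+\frac{\sigma^2}{576R}\sum_{k_j>8R}k_jf_j^2\ge\sum_jD_jf_j^2,\qquad D_j=\frac{\sigma^2}{576}\Big(1+\frac{k_j}R\Big).$$

**Step 4: bound the information.** By Step 3, the projection of $W'$ on $F$ can be simulated from $\bar G+\mathcal N(0,\mathrm{diag}\,D_j)$ by projecting and adding independent noise. It therefore carries information at most
$$\tfrac12\sum_j\ln\big(1+E\bar G_j^2/D_j\big)\le AN\mathcal S_R+o(N).$$

The component of $\epsilon^R$ in $F^\perp$ is independent of its component in $F$. Let $n=E\dim F^\perp=o(N)$. By the Gaussian capacity bound and Jensen's inequality, the projection of $W'$ on $F^\perp$ adds at most
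$$\tfrac n2\ln\big(1+E|X'|^2/n\sigma^2\big)=o(N).$$
Combining these two bounds with (5) and (6) proves the proposition. ∎

## Appendix B. The lower bound

Assume the conditions of Theorem 1(b). Number the CA1 cells in order of increasing $k_j$, and let $\psi(x)=1-e^{-[x]^+}$. For a cell $j$ with $k_j=k$ define
$$x=k^{-1/2}\sum_ic_{ij}J^S_{ij}\eta_i,\qquad z=k^{-1/2}\sum_ic_{ij}\tilde J_{ij}V_i .$$
Given $(\eta,V,c)$, this pair is centred Gaussian. Its covariance converges in probability, uniformly in $j$, to
$$\begin{pmatrix}\langle\eta^2\rangle&\cos\theta\,\langle\eta V\rangle\\ \cos\theta\,\langle\eta V\rangle&\langle V^2\rangle\end{pmatrix}, \tag{7}$$
whose correlation coefficient is at most $1/\sqrt2$. All $o(1)$ terms below are uniform in $j$.

**Step 1: estimate the cue from the first quarter of the cells.** These cells have $\frac15\le k_j\le2$, by Markov's inequality. Let $\beta(k)$ be the limit of $E\psi'(W_j)$ for $k_j=k$, which exists by (2) and (7). For these cells $W_j-\epsilon_j^R$ has bounded second moment, so $\beta(k)\ge1/A$.

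We use a correlation estimator, of a kind standard for nonlinear observations (Plan et al., 2017):
$$\hat V_i=\frac1{\bar\beta}\sum_{j\le M/4}c_{ij}J^N_{ij}\psi(U_j),\qquad \bar\beta=\frac{\sin\theta}N\sum_{j\le M/4}k_j\beta(k_j)\ge\frac rA .$$
Given $(\eta,V)$, the summands are independent, with second moments at most $k_j/N$. The conditional variance of $\hat V_i$ is thus at most $A/r$. Since $G_j$ does not involve $J^N$, Gaussian integration by parts gives
$$E[c_{ij}J^N_{ij}\psi(U_j)\mid\eta,V]=\frac{k_j}N\sin\theta\;V_i\,E[\psi'(W_j)\mid\eta,V,c_{ij}=1].$$
The last factor is bounded and tends to $\beta(k_j)$ in probability. Hence, for large $N$,
$$E(\hat V_i-V_i)^2\le A/r. \tag{8}$$
The $\eta_i$ are independent, and mutual information is lower semicontinuous under weak convergence. So these cells, with their weights, carry information at least
$$\sum_iI(\eta_i;\hat V_i)\ge N\big(I_{\rm cue}-\omega(r)\big). \tag{9}$$

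**Step 2: add the other cells one at a time.** We use the pinning device of Montanari (2008) and Raghavendra and Tan (2012). Let $n=\lceil\sqrt N\rceil$. Choose a number uniformly from $\{0,\dots,n-1\}$, and reveal $\eta_i$ at that many independent uniform positions. This supplies only $o(N)$ information.

Let $\mathcal F_j$ consist of the revealed data, together with the outputs and quenched variables of the cells before $j$. Let $\mathcal Q_j$ be the quenched variables of cell $j$, which are independent of $(\eta,V,\mathcal F_j)$. By the chain rule and (9),
$$I(\eta;U|\mathcal Q)\ge N\big(I_{\rm cue}-\omega(r)\big)+\sum_{j>M/4}I_j-o(N),\qquad I_j=I(\eta;U_j\mid\mathcal F_j,\mathcal Q_j). \tag{10}$$

Fix $j>M/4$. Put $\hat\eta=E[\eta|\mathcal F_j]$ and $v=N^{-1}E[|\eta-\hat\eta|^2\mid\mathcal F_j]$. Let $\eta'$ be a fresh draw from the law of $\eta$ given $\mathcal F_j$.

Revealing one more position lowers the mean conditional entropy of a coordinate by the mean conditional information between two coordinates. These decrements sum to at most $H(\eta_1)$, so
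$$N^{-2}\sum_{i,l}I(\eta_i;\eta_l|\mathcal F_j)\le H(\eta_1)/n .$$
By Pinsker's inequality, the covariances $\Xi_{il}=\mathrm{Cov}(\eta_i,\eta_l|\mathcal F_j)$ satisfy $\sum E\,\Xi_{il}^2=o(N^2)$. The conditional variance of $\eta\cdot\eta'$ is $\sum(\Xi_{il}^2+2\hat\eta_i\hat\eta_l\Xi_{il})$, which therefore has mean $o(N^2)$. Its conditional mean is $|\hat\eta|^2$. Consequently, in $L^1$,
$$\frac{|\eta|^2}N,\ \frac{|\eta'|^2}N=\langle\eta^2\rangle+o(1),\qquad \frac{\eta\cdot\eta'}N,\ \frac{\eta\cdot\hat\eta}N=\langle\eta^2\rangle-v+o(1). \tag{11}$$
The same holds with $N^{-1}\sum_i$ replaced by $C_j^{-1}\sum_ic_{ij}$, because the $c_{ij}$ are independent of these vectors and $C_j\to\infty$.

Rounding $\hat\eta_i$ to the nearest firing level has mean error probability at most $A\,Ev$. By Fano's inequality there is $v_0>0$, depending on $\kappa$, such that $Ev<2v_0$ implies $H(\eta|\mathcal F_j)\le\kappa N$. If this happens for some $j$, the completion is at least $\Delta_{\max}-\kappa-o(1)$, as required.

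We may therefore suppose that $Ev\ge2v_0$ for every $j>M/4$. We shall prove that then
$$I_j\ge a_\kappa\ln\big(1+\tilde s(k_j)\big)-o(1),\qquad \tilde s(k)=\min(s(k),k). \tag{12}$$
Here and below, $a_\kappa$ and $A_\kappa$ are positive constants that may also depend on $\kappa$.

**Step 3: a favourable event.** Drop the index $j$ where possible. Put $\zeta=g\sqrt k$, so that $\zeta^2\asymp\Gamma b(k)$ by (3). Let $\hat z$ be $z$ with $\hat V$ in place of $V$, and let $\bar W$ be $W$ with $\bar G$ in place of $G$. For a constant $L\ge1$ define the level
$$\ell=U_0-g\xi_0+\sqrt k\,(\hat z-L/\sqrt r).$$
It is determined by $(\mathcal F_j,\mathcal Q_j)$, and
$$\bar W-\ell=\sqrt k\,(z-\hat z+L/\sqrt r)+g\xi+\epsilon^R. \tag{13}$$

Put $x_0=\sqrt5\max(|\xi_0|,|U_0|)$, and let $\mathcal E$ be the event that
$$v\ge v_0,\quad x_0<x<x_0+1,\quad z>x_0+1,\quad \epsilon^S,\epsilon^R\in(0,1),\quad |z-\hat z|\le L/\sqrt r .$$
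Since $v$ is bounded, $P(v\ge v_0)\ge v_0/A$. By (7), all the conditions except the last hold together with probability at least $v_0/A$. By (8), the last fails with probability at most $A/L^2$. Choose $L$, depending on $\kappa$, so that $P(\mathcal E)\ge a_\kappa$, and take $r_\kappa=4L^2$.

On $\mathcal E$ we have $\hat z-L/\sqrt r>x_0$. Using $k\ge\frac15$ and (13), we obtain on $\mathcal E$
$$\ell>0,\qquad \xi>0,\qquad 0<\bar W-\ell\le(x_0+4)\,t,\quad\text{where } t=1+\zeta+L\sqrt{k/r}. \tag{14}$$

**Step 4: weak traces.** The weights $J^\perp=\sin\theta\,J^S-\cos\theta\,J^N$ are independent of $\tilde J$, and $J^S=\cos\theta\,\tilde J+\sin\theta\,J^\perp$. The cell's own $J^\perp$ does not affect $\ell$, and it affects $W$ and $\bar W$ only through $x$. Define
$$\chi=k^{-1/2}\sum_ic_{ij}J^\perp_{ij}(\eta_i-\hat\eta_i),\qquad \Phi=1_{\ell>0}\,\psi\big((U-\ell)/t\big).$$
We have $E[\chi|\mathcal F_j,\mathcal Q_j]=0$, $E\chi^2\le A$ and $0\le\Phi\le1$. The inequalities of Pinsker and Cauchy–Schwarz give $(E\chi\Phi)^2\le AI_j$.

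In $\Phi$ we may replace $U$ by $W$ exactly, because $\ell>0$. By (2) we may then replace $W$ by $\bar W$, with error $o(1)$ in $L^2$. Integrating by parts in $J^\perp$,
$$E\chi\Phi=\frac{\zeta\sin\theta}t\,E\Big[\frac1{C_j}\sum_ic_{ij}\eta_i(\eta_i-\hat\eta_i)\;1_{\ell>0,\,\xi>0}\;\psi'\Big(\frac{\bar W-\ell}t\Big)\Big]+o(1).$$
By (11), the normalised sum is $v+o(1)$ in $L^1$. The remaining factor lies in $[0,1]$, and by (14) it is at least $e^{-x_0-4}$ on $\mathcal E$. Hence
$$I_j\ge a_\kappa\,\zeta^2/t^2-o(1)\ge a_\kappa\min(1,s(k))-o(1). \tag{15}$$

**Step 5: strong traces.** The information $I_j$ is the relative entropy of the law of $(\mathcal F_j,\mathcal Q_j,U_j,\eta)$ with respect to that of $(\mathcal F_j,\mathcal Q_j,U_j,\eta')$. Consider the event
$$\mathcal D=\{v\ge v_0,\ |U-\ell-g\xi_0-\zeta x|\le t'\},\qquad t'=2+g+2L\sqrt{k/r}.$$
By (13) and (14), it contains $\mathcal E\cap\{|G-\bar G|\le1\}$. So $P(\mathcal D)\ge a_\kappa$ for large $N$.

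Let $\mathcal D'$ be the same event with $x$ replaced by the field $x'$ computed from $\eta'$. Condition on $x$ and on all the underlying variables, including $\eta'$, except the cell's own $J^\perp$. This fixes $U$, $\ell$ and $v$. By (11), $x'$ is then Gaussian with variance
$$\sin^2\theta\,\Big(\langle\eta^2\rangle-\frac{(\langle\eta^2\rangle-v)^2}{\langle\eta^2\rangle}\Big)+o(1)\ \ge\ \frac v2-o(1),$$
the errors tending to zero in probability. Its density is therefore bounded on $\{v\ge v_0\}$, outside an event of probability $o(1)$. For large $N$ this gives
$$P(\mathcal D')\le A_\kappa t'/\zeta\le A_\kappa\tilde s^{-1/2}.$$

By data processing,
$$I_j\ge P(\mathcal D)\ln\frac1{P(\mathcal D')}-\ln2 .$$
This proves (12) when $\tilde s$ exceeds a constant depending on $\kappa$. Below that constant, (12) follows from (15).

**Step 6: sum over the cells.** Let $\tilde{\mathcal S}=r\int\ln(1+\tilde s)\,d\mu$. Since $\tilde s$ is increasing, the cells with $j>M/4$ contribute at least three quarters of it. By (10) and (12), the completion is at least $a_\kappa\tilde{\mathcal S}-\omega(r)-o(1)$.

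It remains to compare $\tilde{\mathcal S}$ with $\mathcal S$. From $s\le2\Gamma rk^{p-1}$ we get
$$\ln(1+s)\le2\max(1,2\Gamma r)\ln(1+\tilde s).$$
Also $\tilde s\ge\Gamma/30$ for $k\ge\frac15$, so $\Gamma r\le A\tilde{\mathcal S}$. Together these give $\mathcal S\le A\max(\tilde{\mathcal S},\tilde{\mathcal S}^2)$, that is, $\tilde{\mathcal S}\ge\min(\mathcal S,\sqrt{\mathcal S})/A$. This proves Theorem 1(b). ∎

## Appendix C. Parameter ranges

| Parameter | Upper bound | Lower bound |
|---|---|---|
| CA3 rates | finitely many levels | same |
| $\sigma_\delta,\sigma_S,\sigma$ | positive | same |
| $\xi_0$, $U_0$ | $\xi_0<0$, any $U_0$ | same |
| $C_j/C$ | any profile | at least $1/5$ |
| $\Gamma$ | any | at most 1 |
| $\cos^2\theta$ | any | at most $1/2$ |
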